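\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\DT}{\mathrm{DT}}

\title{Rational versus Irrational Densities in the Stochastic Block Model\\
with more than $\sqrt n$ Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Stochastic Block Model with $n$ nodes, $K\geq\sqrt n$ communities, and connection probabilities $p>q=n^{-1/r}$. Efficient recovery is believed to start when $\lambda=p-q$ exceeds $\lambda_c=q^{1-\log_n(K)}$. Carpentier, Giraud and Verzelen reach this threshold for rational $r$, by counting a motif whose size grows with the denominator of $r$. We ask whether the arithmetic of $r$ matters for the problem itself, or only for their algorithm.

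We show that it governs the parallel complexity of the problem, that is, the depth of the polynomial-size Boolean circuits that solve it. When $\lambda$ exceeds $\lambda_c$ by a suitable poly-logarithmic factor:\\
1- For rational $r$, depth four is enough for exact recovery;\\
2- For irrational $r$, circuits of bounded depth do asymptotically no better than random guessing;\\
3- For almost every $r$, and for every irrational algebraic $r$, the optimal depth is $(2+o(1))\log_2\log\log n$.\\
The lower bounds are unconditional, and they hold above the threshold. The matching upper bound rests on a new family of motifs, obtained by blowing up series--parallel networks.
\end{abstract}

\section{Introduction}

In the Stochastic Block Model (SBM) of~\cite{HLL83}, each of $n$ nodes receives one of $K$ hidden labels. Two nodes are joined with probability $p$ when their labels agree, and with probability $q<p$ otherwise. How large must the signal $\lambda=p-q$ be for an efficient algorithm to find the communities? For fixed $K$, the answer predicted in~\cite{DKMZ11} is the Kesten--Stigum threshold. Chin, Mossel, Sohn and Wein~\cite{CMSW25} discovered that this prediction breaks down in sparse graphs when $K\gg\sqrt n$, and they proposed the threshold
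\begin{equation}\label{eq:threshold}
\lambda_c=q^{1-\log_n(K)}.
\end{equation}
Carpentier, Giraud and Verzelen proved that low-degree polynomials fail below $\lambda_c$~\cite{CGV1}, and that motif counting succeeds above it~\cite{CGV2}, in both cases up to logarithmic factors.

The algorithm of~\cite{CGV2} has an unusual feature. Write $q=n^{-1/r}$. The motif, a blow-up of a cycle, must have exactly $r$ edges per free node. So $r$ has to be rational, and the cycle is longer when the denominator of $r$ is larger. For irrational $r$, the results of~\cite{CGV2} give up either a factor $n^{\epsilon}$ in the signal or the polynomial running time. Nothing in~\eqref{eq:threshold} distinguishes $r=3/2$ from $r=\sqrt2$, and one may suspect an artefact of the method.

We prove that these two densities do lead to problems of different complexity. The resource that separates them is parallel time, measured by the depth of polynomial-size circuits with AND and OR gates of unbounded fan-in. Our contributions are the following.
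\begin{enumerate}
\item For every irrational $r$ and all $d,A$, there is $\epsilon>0$ such that circuits of depth $d$ and size $n^A$ cannot tell whether two nodes share a community, even at $\lambda=\lambda_cn^{\epsilon}$. For rational $r$, depth four is enough at $\lambda=\lambda_c\log^6n$.
\item For almost every $r$, we find the optimal depth at $\lambda=\lambda_cn^{\epsilon}$, leading constant included. It is
\[
(2+o(1))\log_2\log(1/\epsilon)\qquad\text{whenever}\quad \frac{6\log\log n}{\log n}\leq\epsilon=o(1).
\]
\end{enumerate}
As a by-product, for almost every $r$, the threshold is reached in polynomial time up to a poly-logarithmic factor.

\paragraph{Related work.}
Lower bounds against bounded-depth circuits are known for finding small subgraphs in random graphs~\cite{Ros08,LRR17}, for short-distance connectivity~\cite{BIP98}, for planted clique~\cite{CF16}, and for estimation problems with a sharp statistical threshold~\cite{GMZ23}. We follow Rossman~\cite{Ros08} in showing, gate by gate, that a circuit does not notice a planted structure. Here, however, the planted structure covers all the nodes, it is present under both hypotheses, and polynomial-size circuits do see part of it. The role of irrationality goes back to the zero--one law of Shelah and Spencer~\cite{SS88} for $G(n,n^{-\alpha})$, from which we borrow the distinction between rigid and safe extensions and the idea of a bounded closure. We are not aware of an earlier result locating the depth of a recovery problem through the Diophantine properties of its parameters.

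On the algorithmic side, the blow-up operation, the structural condition on motifs and the amplification over disjoint sets of nodes are taken from~\cite{CGV1,CGV2}. The condition is a rooted form of strong balancedness~\cite{RV86}. The elementary networks that start our construction are close in spirit to the caterpillars of~\cite{BCCFV10}, and confining each node of a motif to its own pool is a simple form of color coding~\cite{AYZ95}.

\paragraph{Organisation and notation.}
Section~\ref{sec:setting} sets up the question, and Section~\ref{sec:main} contains the construction and the results. The upper bound is proved in Sections~\ref{sec:motif} and~\ref{sec:detect}. The lower bound is proved in Section~\ref{sec:lower}, which does not depend on these two sections.

Logarithms are natural unless a base is shown. We write $\{x\}$ for the fractional part of $x$, and $\|x\|$ for its distance to the nearest integer. Graphs on $[n]$ are identified with their edge sets. The rank $\rk(F)$ of a set of edges is the size of a spanning forest of $F$. It is a submodular function of $F$.

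\section{Setting and goal}\label{sec:setting}

\subsection{Stochastic block model and circuits}

\paragraph{Stochastic Block Model.}
Throughout, $r>1$ and $\eta\in(0,1/2]$ are fixed, and
\[
q=n^{-1/r},\qquad n^{\eta}\leq K\leq n^{1-\eta},\qquad m=n/K,\qquad\text{so that}\quad\lambda_c=m^{-1/r}=qK^{1/r}.
\]
The labels $z_1,\ldots,z_n$ are independent and uniform on $[K]$. Given the labels, the observed graph $Y^*$ contains each pair $ij$ independently, with probability $p=q+\lambda$ if $z_i=z_j$ and $q$ otherwise. We set $\bbP_{=}=\bbP[\,\cdot\mid z_1=z_2]$ and $\bbP_{\neq}=\bbP[\,\cdot\mid z_1\neq z_2]$. Our results hold in this whole range of $K$, although $\lambda_c$ is the conjectured barrier for polynomial time only when $K\geq\sqrt n$.

\paragraph{Circuits.}
A circuit is made of AND and OR gates of unbounded fan-in. Its inputs, called literals, are the entries $Y^*_{ij}$ and their negations. It is monotone if it uses no negation. Its size is its number of gates, and its depth is the largest number of gates on a path. It may depend arbitrarily on $n,K,p,q$. The \emph{advantage} of a circuit $C$ with one output is
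\[
\Adv(C)=\big|\bbP_{=}[C(Y^*)=1]-\bbP_{\neq}[C(Y^*)=1]\big|.
\]
A circuit with $\binom n2$ outputs \emph{recovers the communities} if it outputs $(\mathbf 1\{z_i=z_j\})_{i<j}$ with probability at least $1-2/n$. Since $K=o(n)$, its output for the pair $12$ then has advantage $1-o(1)$.

\paragraph{Diophantine type.}
For an integer $k\geq1$, let
\[
\delta(k)=\min_{1\leq j\leq k}\|j/r\|.
\]
We say that $r$ has \emph{type} $\mu\geq1$ if $\delta(k)\geq ck^{-\mu}$ for some $c>0$ and all $k$. We call $r$ \emph{typical} if it has type $\mu$ for every $\mu>1$. Almost every $r$ is typical by the Borel--Cantelli lemma, and so is every irrational algebraic number by Roth's theorem~\cite{Roth55}.

\subsection{Does the arithmetic of $r$ matter?}

Let $d_A$ be the smallest depth of a circuit of size at most $n^A$ with advantage at least $1/2$, with $d_A=\infty$ if there is none.

\begin{question}\label{question}
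How does $d_A$ depend on $r$ when $\lambda$ is slightly above $\lambda_c$?
\end{question}

Here is a heuristic answer, which the proofs do not use. Take $\lambda=\lambda_c$, and attach to some nodes of a community a pattern with $v$ new nodes and $j$ edges. Set $\Delta=v-j/r$. The pattern has about $m^{\Delta}$ copies inside the community, and about $n^{\Delta}$ copies in the noise. If $\Delta<0$, it is usually absent. If $\Delta>0$, the informative copies form a fraction $K^{-\Delta}$ of the total, and a shallow circuit cannot count accurately enough to notice them. In both cases, the pattern influences a given gate with probability $n^{-c|\Delta|}$, where $|\Delta|\geq\delta(j)$.

A circuit of polynomial size can only exploit events of polynomially small probability. So an AND gate can combine about $1/\delta(k)$ patterns of size $k$, and for typical $r$ this produces a pattern of size about $k^2$. An OR gate merely selects one pattern. Finally, raising the signal to $\lambda_cn^\epsilon$ has little effect on patterns of size $k$ until $k\epsilon\approx\delta(k)$. One therefore expects about $\log_2\log(1/\epsilon)$ layers of AND gates, separated by layers of OR gates.

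\section{Main Results}\label{sec:main}

\subsection{Construction of the blow-up of a series--parallel network}

A \emph{network} is a multigraph with two terminals, built from single edges by two operations. A \emph{parallel} composition glues two or more networks along both terminals. A \emph{series} composition glues two networks end to end, and the common terminal becomes an inner node. The \emph{parts} of $S$ are the networks that appear in its construction, including the single edges and $S$ itself. The \emph{height} $\hgt(S)$ is the largest number of nested series compositions.

If $S$ has $e(S)$ edges and $v(S)$ inner nodes, its \emph{weight} at a real number $x$ is
\[
w_x(S)=x\,e(S)-v(S).
\]
Weights add up in parallel, while a series composition has weight $w_x(S_1)+w_x(S_2)-1$. Thus the two operations implement addition modulo one. For $\sigma>0$, we call $S$ \emph{$\sigma$-balanced} if $x=v(S)/e(S)$ is at least $1/2$ and
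\[
0\leq w_x(S')\leq1-\sigma\qquad\text{for every part $S'$ of $S$.}
\]

Set $\gamma=\lceil r\rceil-1$. The motif $G_S=(V,E)$ is obtained by replacing each node of $S$ by a layer of $\gamma$ nodes, and each edge by a complete bipartite graph. The two terminal layers form the set $R$ of \emph{roots}. The motif has
\[
u=\gamma\,v(S)\ \text{ inner nodes}\qquad\text{and}\qquad|E|=\rho u\ \text{ edges, where}\quad\rho=\gamma\,\frac{e(S)}{v(S)}.
\]
We first show that the density $\rho$ can approach $r$ doubly exponentially fast in the height.

\begin{proposition}\label{prop:network}
(i) If $r$ is rational, there is a $\sigma$-balanced network with $\rho=r$, for some $\sigma>0$.

(ii) If $r$ has type $\mu$, there is $\sigma>0$ such that, for every small enough $\epsilon>0$, some $\sigma$-balanced network satisfies
\[
r\leq\rho\leq r+\frac\epsilon2,\qquad e(S)=O\big(\epsilon^{-\mu/(1+\mu)}\big),\qquad\hgt(S)\leq\frac{\log\log(1/\epsilon)}{\log(1+1/\mu)}+O(1).
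\]
The constants depend only on $r$ and $\mu$.
\end{proposition}

The second statement below is the structural condition of~\cite{CGV2}, for several roots and with an extra margin. This margin allows us to replace a centered count by a mere test of existence. We write $e(U)$ for the number of edges of $G_S$ inside a set $U$ of nodes.

\begin{proposition}\label{prop:structure}
If $S$ is $\sigma$-balanced, then $G_S$ is a simple graph, and the following holds.

(a) For every set $U$ of inner nodes, $e(U\cup R)\leq\rho|U|$.

(b) Consider a labeling of $V$ which is not constant on $R$, and which uses $I$ labels that do not appear on $R$. The set $E^{\neq}$ of edges between distinct labels satisfies
\[
|E^{\neq}|\geq\rho I+\sigma(1-I/u).
\]
\end{proposition}

\subsection{Detecting the motif in small depth}

\begin{proposition}\label{prop:detect}
Fix $\sigma>0$. Assume that $\lambda\geq\lambda_cn^{\epsilon}$, where $\epsilon=\epsilon_n$ satisfies $n^\epsilon\geq\log^6n$. Let $S=S_n$ be $\sigma$-balanced, with $r\leq\rho\leq r+\epsilon/2$ and $u=o(\log n/\log\log n)$. For $n$ large, the communities are recovered by a monotone circuit of depth at most $2\,\hgt(S)+4$ and size at most $n^{20\gamma}$. They are also recovered by a monotone circuit of depth $4$ and size at most $n^{20\gamma+u}$.
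\end{proposition}

\begin{theorem}\label{thm:upper}
Assume that $\lambda\geq\lambda_cn^\epsilon$, with $6\log\log n/\log n\leq\epsilon=o(1)$. There is $A_r\geq2$, depending only on $r$, such that for $n$ large the communities are recovered by a monotone circuit of size at most $n^{A_r}$ and depth at most
\[
4\quad\text{if $r$ is rational},\qquad\qquad\frac{2\log\log(1/\epsilon)}{\log(1+1/\mu)}+O(1)\quad\text{if $r$ has type $\mu$}.
\]
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:network} and~\ref{prop:detect}. In the first case $u$ is a constant. In the second case $u=O((\log n)^{\mu/(1+\mu)})$, since $1/\epsilon\leq\log n$.
\end{proof}

\subsection{Failure of shallower circuits}

Let $r$ be irrational. Given an integer $d\geq1$ and a real $A\geq2$, set $h=\lceil d/2\rceil$, $D=2(Ah+1)/\eta$, and
\begin{equation}\label{eq:param}
k_0=1,\qquad k_i=k_{i-1}\left(\left\lfloor\frac{D}{\delta(k_{i-1})}\right\rfloor+1\right),\qquad L=k_0+\cdots+k_h,\qquad M=\left\lceil\frac{12L^2}{\eta\,\delta(L)}\right\rceil.
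\end{equation}
The following theorem is our main result. It allows $d$ and $A$ to depend on $n$.

\begin{theorem}\label{thm:lower}
Let $r>1$ be irrational. There is $n_0$, depending only on $r$, such that the following holds. If $n\geq n_0$, $M^3\leq\log n$ and $\lambda\leq\lambda_c\,n^{1/M}$, then every circuit $C$ of depth at most $d$ and size at most $n^A$ satisfies
\[
\Adv(C)\leq n^{-1/M}.
\]
\end{theorem}

Together, the two theorems answer Question~\ref{question}.

\begin{corollary}\label{cor:main}
Let $\lambda=\lambda_cn^\epsilon$ with $6\log\log n/\log n\leq\epsilon=o(1)$, and let $A$ be a constant, large enough in terms of $r$.
\begin{enumerate}
\item If $r$ is rational, then $d_A\leq4$ for $n$ large.
\item If $r$ is irrational, then $d_A\to\infty$.
\item If $r$ has type $\mu$, then $\displaystyle\frac{2-o(1)}{\log(1+\mu)}\leq\frac{d_A}{\log\log(1/\epsilon)}\leq\frac{2+o(1)}{\log(1+1/\mu)}$.
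\item If $r$ is typical, then $d_A=(2+o(1))\log_2\log(1/\epsilon)$. In particular, for $\lambda=\lambda_c\log^cn$ with $c\geq6$ fixed,
\[
d_A=(2+o(1))\log_2\log\log n.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds come from Theorem~\ref{thm:upper}. For fixed $d$ and $A$, the number $M$ is a constant, which gives the second claim. If $r$ has type $\mu$, then $k_i\leq c_1Ah\,k_{i-1}^{1+\mu}$ and $L\leq2k_h$. Hence
\begin{equation}\label{eq:Mbound}
M\leq(c_2Ah)^{(2+\mu)(1+\mu)^h},
\end{equation}
where $c_1,c_2$ depend only on $r,\mu,\eta$. Fix $t<1$, and let $h\leq t\log\log(1/\epsilon)/\log(1+\mu)$. Then $M\leq\epsilon^{-1/3}$ for $n$ large. So $M^3\leq\log n$ and $\epsilon\leq1/M$, and Theorem~\ref{thm:lower} bounds the advantage by $\exp(-(\log n)^{2/3})$. This proves the third claim. The last one follows by letting $\mu\downarrow1$.
\end{proof}

One may also fix the depth and let $A$ grow. By~\eqref{eq:Mbound}, if $r$ has finite type and $\lambda/\lambda_c$ is poly-logarithmic, then depth $d$ requires size $\exp((\log n)^{1+c})$ for some $c>0$ depending on $r$ and $d$. In the other direction, let $r$ be any irrational and let $\epsilon>0$ be fixed. Proposition~\ref{prop:detect}, applied to the network of a rational slightly larger than $r$, gives polynomial size at depth four. So the assumption $\epsilon=o(1)$ cannot be dropped from the second claim.

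We do not determine the growth of $d_A$ when $r$ is a Liouville number, that is, an irrational of no finite type. Our lower bound also says nothing about circuits with majority gates, which can count exactly.

\section{Proofs of Propositions~\ref{prop:network} and~\ref{prop:structure}}\label{sec:motif}

\subsection{Proof of Proposition~\ref{prop:network}}

Set $\alpha=\gamma/r\in[1/2,1)$. Unless stated otherwise, weights are taken at $\alpha$. Define the \emph{elementary} networks as follows. The first one is a single edge. The $(j+1)$-th one is obtained from the $j$-th one by adding an edge, in parallel if $\{j\alpha\}+\alpha<1$, and in series otherwise. The $j$-th elementary network has $j$ edges and weight $\{j\alpha\}$. If $\alpha=a/b$ is rational, the $b$-th one has weight $0$ and is $(1/b)$-balanced. This proves~(i).

From now on, $r$ has type $\mu$, so that $\|j\alpha\|\geq c'j^{-\mu}$ for some $c'>0$. Set $\nu=\mu/(1+\mu)$. We recall that two consecutive Farey fractions $a_1/b_1<a_2/b_2$ of order $Q$ satisfy $a_2b_1-a_1b_2=1$ and $b_1+b_2>Q$. We rely on two lemmas.

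\begin{lemma}\label{lem:farey}
There is $c\geq2$ such that, for every $t\in(0,1/2]$, the interval $(\alpha-t,\alpha)$ contains a fraction with denominator at most $ct^{-\nu}$.
\end{lemma}

\begin{lemma}\label{lem:recursion}
There is $\sigma>0$ such that, for every $j\geq1$ with $\{j\alpha\}\leq1/4$, some network with $j$ edges has all its parts of weight in $[0,1-\sigma]$, and has height at most $\log\log(3j)/\log(1/\nu)+O(1)$.
\end{lemma}

To deduce~(ii), take $t=\epsilon/(8\gamma)$, and let $x=a/b$ be the largest fraction below $\alpha$ with denominator at most $ct^{-\nu}$. Then $x\geq1/2$ and $\alpha-x<t$. For $\epsilon$ small, $0<b\alpha-a\leq ct^{1-\nu}\leq1/4$. Let $S$ be the network with $b$ edges given by Lemma~\ref{lem:recursion}. Its weight lies in $[0,1)$, so $v(S)=a$. Every part $S'$ satisfies $v(S')/e(S')\leq\alpha$ and $e(S')\leq b$, hence $v(S')/e(S')\leq x$ by the choice of $x$. Therefore $0\leq w_x(S')\leq w_\alpha(S')\leq1-\sigma$, and $S$ is $\sigma$-balanced. Finally,
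\[
0\leq\rho-r=\frac{\gamma(\alpha-x)}{\alpha x}\leq4\gamma t=\frac\epsilon2 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:farey}]
Let $b'\leq b''$ be the denominators of the two Farey fractions of order $Q$ that surround $\alpha$. These fractions are at distance $1/(b'b'')$, and $b''>Q/2$. Hence $c'(b')^{-\mu}\leq\|b'\alpha\|\leq1/b''\leq2/Q$. So $b'\geq(c'Q/2)^{1/\mu}$, and the distance is $O(Q^{-1-1/\mu})=O(Q^{-1/\nu})$. Take $Q=\lfloor ct^{-\nu}\rfloor$ with $c$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
Let $j_0$ be a large constant. For $j\leq j_0$ we use the elementary networks. We choose $\sigma\in(0,1/4]$ such that $\{j\alpha\}\leq1-\sigma$ for all $j\leq j_0$. For $j>j_0$ we argue by induction.

Let $a=\lfloor j\alpha\rfloor$, so that $(a-1)/j\in[\alpha-2/j,\alpha-1/j]$. Consider the consecutive Farey fractions of order $Q=\lfloor cj^\nu\rfloor$ such that
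\[
\frac{a_1}{b_1}\leq\frac{a-1}{j}<\frac{a_2}{b_2}.
\]
Lemma~\ref{lem:farey} with $t=1/j$ shows that $a_2/b_2<\alpha$. Hence the numbers $w_i=b_i\alpha-a_i$ are positive, and
\[
w_2\leq\frac{2Q}{j},\qquad w_1=b_1\Big(\alpha-\frac{a_2}{b_2}\Big)+\frac1{b_2}\leq\frac{2Q}j+\frac1{b_2}.
\]
As $j\to\infty$, we have $Q/j\to0$, and $b_2\to\infty$ because $a_2/b_2$ tends to the irrational $\alpha$. So, if $j_0$ is large enough, $b_i<j$ and $w_i=\{b_i\alpha\}\leq1/4$. The induction provides networks $S_1,S_2$, with $b_1,b_2$ edges and weights $w_1,w_2$.

Since $a_2b_1-a_1b_2=1$, there are integers $n_1,n_2\geq0$ such that $(j,a-1)=n_1(b_1,a_1)+n_2(b_2,a_2)$. Take $n_1$ copies of $S_1$ and $n_2$ copies of $S_2$. In total, they have $j$ edges and weight $1+\{j\alpha\}\in[1,5/4]$. Put them one by one into a first bundle until its weight reaches $1/2$, and put the others into a second bundle. Both bundles have weight in $[1/4,3/4]$. Compose each bundle in parallel, and the two results in series. We obtain a network with $j$ edges and weight $\{j\alpha\}$, all of whose parts have weight in $[0,1-\sigma]$.

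Each round of this recursion adds one to the height, and it multiplies $\log(j/c^{1/(1-\nu)})$ by at most $\nu$. We may assume that this logarithm is at least $1$ for $j>j_0$. The bound on the height follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}

For a set $F$ of edges of a network, let $\rk^\circ(F)$ be its rank after the two terminals are identified. It equals $\rk(F)-1$ if $F$ connects the terminals, and $\rk(F)$ otherwise.

\begin{lemma}\label{lem:sp}
If $0\leq w_x(S')\leq1$ for every part $S'$ of $S$, then every set $F$ of edges of $S$ satisfies
\[
\rk(F)\geq x|F|\qquad\text{and}\qquad\rk^\circ(F)\geq x|F|-w_x(S).
\]
\end{lemma}

\begin{proof}
This is clear for a single edge. We argue by induction, and we denote by $F_i$ the traces of $F$ on the networks being composed.

In a parallel composition, $\rk^\circ$ and $w_x$ are additive, which gives the second bound. If $F$ connects the terminals, the first bound follows from the second one and from $w_x(S)\leq1$. Otherwise $\rk(F)=\sum_i\rk(F_i)\geq x|F|$.

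In a series composition, $\rk$ is additive, which gives the first bound. If $F$ does not connect the terminals, the second bound follows from the first one and from $w_x(S)\geq0$. Otherwise $\rk^\circ(F)=\rk^\circ(F_1)+\rk^\circ(F_2)+1\geq x|F|-w_x(S)$.
\end{proof}

Let $x=v(S)/e(S)$ and $x'=x+\sigma/e(S)$. Lemma~\ref{lem:sp} applies to both numbers. In particular $1/2<x'\leq1$, and the first bound at $x'$ excludes double edges. Set $\rho'=\gamma/x'$. Since $\rho=\gamma/x$,
\begin{equation}\label{eq:margin}
\rho-\rho'=\frac{\gamma\sigma}{v(S)\,x'}\geq\frac\sigma u.
\end{equation}

For $U\subset V$, let $U_i$ be the set of nodes of $S$ whose layer contains at least $i$ elements of $U$. Let $\mathrm{top}(U)$ be the largest number of elements of $U$ in a layer. Two adjacent layers containing $s$ and $s'$ elements of $U$ contribute $ss'\leq\gamma\min(s,s')$ edges to $e(U)$. Hence
\[
e(U)\leq\gamma\sum_{i=1}^{\mathrm{top}(U)}e_S(U_i),\qquad\text{while}\qquad\sum_{i=1}^{\mathrm{top}(U)}|U_i|=|U|,
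\]
where $e_S$ counts the edges of $S$ inside a set. If $U\supset R$, each $U_i$ with $i\leq\gamma$ contains both terminals. The second bound at $x$, where $w_x(S)=0$, then gives $e_S(U_i)\leq(|U_i|-2)/x$. This proves~(a). For any $U$, the first bound at $x'$ gives $e_S(U_i)\leq(|U_i|-1)/x'$, hence
\begin{equation}\label{eq:top}
e(U)\leq\rho'\,(|U|-\mathrm{top}(U)).
\end{equation}
We turn to~(b). A \emph{root label} is a label that appears on $R$.

\medskip\noindent
\underline{\bf Case 1: some edge joins two distinct root labels.} Let $U$ be the set of inner nodes that carry a root label. Apply~(a) to $U$, and~\eqref{eq:top} to the $I$ other classes. The number of edges within classes is at most $\rho|U|-1+\rho'(u-|U|-I)\leq\rho(u-I)-1$. So $|E^{\neq}|\geq\rho I+1$.

\medskip\noindent
\underline{\bf Case 2: there is no such edge.} Suppose that the labeling is not constant on a terminal layer. Each neighbor of this layer is adjacent to all its nodes, so it cannot carry a root label. All the edges at this layer thus belong to $E^{\neq}$, and giving the whole layer a fresh label does not change $E^{\neq}$. After doing so where needed, the two terminal layers lie in two different classes, and the $I$ classes with no root label are intact. The sum of $\mathrm{top}(U)$ over all classes $U$ is then at least $2\gamma+I$. By~\eqref{eq:top} and~\eqref{eq:margin},
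\[
|E^{\neq}|\geq\rho u-\rho'(u-I)=\rho I+(\rho-\rho')(u-I)\geq\rho I+\sigma(1-I/u).
\]
This completes the proof of Proposition~\ref{prop:structure}.

\section{Proof of Proposition~\ref{prop:detect}}\label{sec:detect}

The assumptions on $\lambda$ and $\rho$ give
\begin{equation}\label{eq:signal}
mp^\rho\geq m^{1-\rho/r}n^{\epsilon}\geq n^{\epsilon/2}\geq\log^3n,\qquad K(q/p)^\rho\leq n^{-\epsilon},\qquad q/p\leq n^{-\eta/r}.
\end{equation}
Set $N=\lceil4uK/p^\rho\rceil$, so that $\Theta:=Np^\rho/K$ lies in $[4u,5u]$. Set also $\Lambda=\lceil8(2\gamma+1)\log n\rceil$. By~\eqref{eq:signal}, $\Lambda uN\leq5\Lambda u^2n/\log^3n=o(n)$.

Place the roots on a tuple of $2\gamma$ distinct nodes of $[n]$, and condition on the labels of this tuple. Give each inner node of $G_S$ a pool of $N$ nodes, the pools being disjoint from each other and from the tuple. A \emph{copy} is a choice of one node in each pool such that all the edges of $G_S$ are present in $Y^*$. The \emph{basic test} accepts if there is a copy.

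\paragraph{The tuple lies in one community.}
Let $Z$ be the number of copies contained in this community. Then $\bbE[Z]=(N/K)^up^{\rho u}=\Theta^u$. Sort the pairs of copies according to the set $U$ of inner nodes on which they agree. Proposition~\ref{prop:structure}(a) gives
\[
\frac{\bbE[Z^2]}{\bbE[Z]^2}\leq\sum_U\Big(\frac KN\Big)^{|U|}p^{-e(U\cup R)}\leq\Big(1+\frac1\Theta\Big)^u\leq\exp(1/4).
\]
So the test accepts with probability at least $\exp(-1/4)>3/4$.

\paragraph{The tuple meets several communities.}
At most $K^I(u+2\gamma)^u$ labelings of the inner nodes use exactly $I$ labels that do not appear on the tuple. By Proposition~\ref{prop:structure}(b), the expected number of copies is at most
\[
\Theta^u(u+2\gamma)^u\sum_{I=0}^u\big(K(q/p)^\rho\big)^I(q/p)^{\sigma(1-I/u)}\leq(\log n)^{2u}\max\big(n^{-\sigma\eta/(2r)},\,n^{-\epsilon u/2}\big).
\]
Here we have used~\eqref{eq:signal}, separately for $I\leq u/2$ and $I>u/2$, together with $u+1\leq2^u$ and $2\Theta(u+2\gamma)\leq\log^2n$. Since $(\log n)^{2u}=n^{o(1)}$ and $n^{-\epsilon u/2}\leq(\log n)^{-3u}$, the test accepts with probability $o(1)$.

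\paragraph{Amplification.}
Run the test on $\Lambda$ disjoint families of pools, and take the majority. The motif has no edge inside $R$, by Proposition~\ref{prop:structure}(a), so the runs are independent given the labels of the tuple. By Hoeffding's inequality, the majority is wrong with probability at most $\exp(-\Lambda/8)\leq n^{-2\gamma-1}$. Thus, with probability at least $1-1/n$, the accepted tuples are exactly those that lie in one community. With probability at least $1-1/n$, every community has at least $2\gamma$ nodes, because $m\geq n^\eta$. We declare that $z_i=z_j$ when some tuple starting with $(i,j)$ is accepted. This recovers the communities.

\paragraph{The circuit.}
The construction of $S$ involves fewer than $2e(S)$ parts, counted with multiplicity. For each of them, and each placement of its two terminal layers, we compute whether this placement extends to the inner layers of the part. For an edge, this is an AND of $\gamma^2$ inputs. Since the pools are disjoint, different parts never compete for a node. So a parallel composition is an AND, and a series composition is an OR, over the placements of the middle layer, of an AND. After merging consecutive AND gates, the basic test has depth at most $2\,\hgt(S)+1$ and $O(e(S)n^{3\gamma})$ gates.

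The majority is an AND of at most $2^\Lambda\leq2n^{17\gamma}$ OR gates, and each output is an OR over tuples. There are at most $n^{2\gamma}$ tuples, which gives the first circuit. For the second one, write the basic test as an OR of $N^u$ AND gates, and merge this OR with the OR gates of the majority.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We isolate a small part $B$ of the planted edges, called the core, which the circuit is allowed to see. We then show that the output of the circuit is unlikely to change when all the other planted edges are erased.

\subsection{Notation and preliminaries}

\paragraph{Two known results.}
A $\tau$-random restriction leaves each variable free with probability $\tau$, and otherwise sets it to a uniform bit, independently. We denote by $\DT$ the decision-tree depth of the restricted function. The first result is Rossman's form~\cite{Ros19} of H\aa stad's multi-switching lemma~\cite{Has14}. It also follows from~\cite[Theorem~1.1]{HMS23}, by unfolding the circuit into a formula.

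\begin{theorem}\label{thm:switch}
There is a numerical constant $c_0$ such that, for every circuit of depth at most $d+1$ and size at most $s$, with $s\geq2$, a $\tau$-random restriction satisfies $\bbP[\DT\geq t]\leq\big(\tau(c_0\log s)^d\big)^t$ for all integers $t\geq1$.
\end{theorem}

The second result is the conditional form of the Lov\'asz local lemma; see~\cite{HSS11}.

\begin{theorem}\label{thm:lll}
Consider finitely many ``bad'' events, each determined by some variables from an independent family. Write $\mathcal A\sim\mathcal A'$ when two distinct events share a variable. Suppose that numbers $x_{\mathcal A}\in(0,1)$ satisfy $\bbP[\mathcal A]\leq x_{\mathcal A}\prod_{\mathcal A'\sim\mathcal A}(1-x_{\mathcal A'})$ for every bad event $\mathcal A$. Then every event $\mathcal F$ determined by the variables satisfies
\[
\bbP[\mathcal F\mid\text{no bad event occurs}]\leq\bbP[\mathcal F]\prod_{\mathcal A\sim\mathcal F}(1-x_{\mathcal A})^{-1}.
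\]
Both products run over bad events.
\end{theorem}

\paragraph{Orders of magnitude.}
Set $\omega=n^{\eta\delta(L)/12}\leq n^{1/48}$. By~\eqref{eq:param}, we have $8(Ah+1)\leq L\leq M\leq(\log n)^{1/3}$, and
\begin{equation}\label{eq:omega}
\omega\geq n^{L^2/M}\geq\exp\big(L^2(\log n)^{2/3}\big).
\end{equation}
We call a factor \emph{negligible} if it is at most $\exp(cL^2(\log n)^{1/3})$ for a numerical constant $c$. Examples are $M^{O(L)}$, $2^{ML}$ and $(\log n)^{O(dL)}$. For $n\geq n_0$, each negligible factor met below is at most $\omega$, and $q\leq1/4$. Note also that $n^{L/M}\leq\omega$.

\paragraph{Noise and planted edges.}
Let $\theta=\lambda/(1-q)\leq2\lambda$. We write $Y^*=X\cup\Gamma$. The graph $X$ contains each pair independently with probability $q$. Independently of $X$, each pair $ij$ tosses a coin with success probability $\theta$, and belongs to $\Gamma$ if the coin succeeds and $z_i=z_j$.

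We work either under $\bbP$ or under $\bbP_=$, and we denote the chosen law by $\mathbf P$. Under $\bbP_=$, nodes $1$ and $2$ are glued together whenever we compute ranks or connected components. With this convention, $\mathbf P[F\subset\Gamma]=\theta^{|F|}K^{-\rk(F)}$ in both cases.

For a graph $B$, the connected components of $([n],B)$, isolated nodes included, are called \emph{$B$-clusters}. For $F$ disjoint from $B$, we set
\[
\rk(F|B)=\rk(B\cup F)-\rk(B),\qquad\Delta(F|B)=\rk(F|B)-|F|/r.
\]
Thus $\rk(F|B)$ is the rank of the multigraph $F/B$ obtained by contracting each $B$-cluster. Both quantities are additive over the components of $F/B$, and they can only decrease when $B$ grows. Irrationality enters the proof only through the bound
\begin{equation}\label{eq:gap}
|\Delta(F|B)|\geq\delta(|F|)\geq\delta(L)>0\qquad\text{for }1\leq|F|\leq L.
\end{equation}
Finally, for integers $j,\ell\geq0$ and $\Delta=\ell-j/r$, the assumption on $\lambda$ gives
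\begin{equation}\label{eq:twoways}
\theta^jK^{-\ell}\ \leq\ (2n^{1/M})^j\,n^{-\ell}m^{\Delta}\ =\ (2n^{1/M})^j\,q^jK^{-\Delta}.
\end{equation}

\subsection{The core}

A set $F$ is \emph{heavy over $B$} if it is disjoint from $B$, if $|F|\leq L$ and $\Delta(F|B)<0$, and if it is minimal for inclusion with these properties. By minimality, $F/B$ is connected. Start from $B=\emptyset$, and add to $B$ a subset of $\Gamma$ that is heavy over $B$, as long as there is one. The final set is the \emph{core} of $\Gamma$.

The core does not depend on the choices made. Indeed, let $B'$ be the final set of some run, let $B\subset B'$, and let $F\subset\Gamma$ be heavy over $B$. If $F_0=F\cap B'$ were a proper subset of $F$, we would have $\Delta(F_0|B)\geq0$, and then
\[
\Delta(F\setminus F_0\,|\,B')\leq\Delta(F\setminus F_0\,|\,B\cup F_0)=\Delta(F|B)-\Delta(F_0|B)<0.
\]
This is impossible since $B'$ is final. So every run stays inside $B'$. As a consequence, for every possible value $B$ of the core,
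\begin{equation}\label{eq:core}
\{\text{core}=B\}=\{B\subset\Gamma\}\cap\{\text{no subset of $\Gamma$ is heavy over $B$}\}.
\end{equation}
We call $B$ \emph{tame} if no edge of $B$ touches node $1$ or node $2$, and every $B$-cluster has at most $M$ nodes.

\begin{lemma}\label{lem:tame}
The core is tame with probability at least $1-\omega^{-9}$.
\end{lemma}

\begin{proof}
At any stage of the construction, a component $H$ made of $t$ heavy sets is connected, has at most $tL$ edges, and satisfies $\Delta(H|\emptyset)\leq-t\delta(L)$. The last bound is obtained by summing~\eqref{eq:gap} over these $t$ sets.

Suppose that $t\geq1$ and $tL+2\leq M$. A given node lies in at most $n^\ell M^{2j}$ connected graphs with $j\leq tL$ edges and rank $\ell$. By~\eqref{eq:twoways} and $m^{-\delta(L)}\leq\omega^{-12}$, the probability that this node lies in a subgraph of $\Gamma$ with the three properties above is at most
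\[
M^2\big(2M^2n^{1/M}\big)^{tL}\omega^{-12t}\leq\omega^{-10t}.
\]
Let $t_0=\lceil4/(\eta\delta(L))\rceil$. A heavy set merges at most $L+1$ clusters. So the first component made of at least $t_0$ heavy sets, if there is one, is made of $t\leq2Lt_0$ of them, and then $tL+2\leq M$. This happens with probability at most $2n\omega^{-10t_0}\leq2n^{-2}$. Otherwise, all the clusters have at most $M$ nodes. The probability that a component made of fewer than $t_0$ heavy sets touches node $1$ or node $2$ is at most $2\sum_{t\geq1}\omega^{-10t}$.
\end{proof}

\begin{lemma}\label{lem:conditional}
Let $B$ be a tame possible value of the core. For every $F$ disjoint from $B$,
\[
\mathbf P[F\subset\Gamma\mid\mathrm{core}=B]\leq(2\theta)^{|F|}K^{-\rk(F|B)}.
\]
\end{lemma}

\begin{proof}
Condition first on $B\subset\Gamma$. The labels of the $B$-clusters and the coins outside $B$ are then independent, and $F\subset\Gamma$ has probability $\theta^{|F|}K^{-\rk(F|B)}$. The bad events are $\{H\subset\Gamma\}$, for $H$ heavy over $B$. Two edge sets that touch no common cluster give events with no common variable.

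A heavy set with $j$ edges and $\rk(H|B)=\ell$ touches $\ell+1$ clusters. At most $n^\ell((L+1)M)^{2j}$ such sets touch a given cluster. By~\eqref{eq:gap} and~\eqref{eq:twoways}, the bad events touching a given cluster have total probability at most
\[
(L+1)^2\big(2(L+1)^2M^2n^{1/M}\big)^L\omega^{-12}\leq\omega^{-10}.
\]
Take $x_{\mathcal A}$ equal to twice the probability of $\mathcal A$. For an event that touches $k$ clusters, the product of $1-x_{\mathcal A}$ over its neighbors is at least $(1-2\omega^{-10})^k$. This is at least $1/2$ for $k\leq L+1$, so Theorem~\ref{thm:lll} applies. Since $F$ touches at most $2|F|$ clusters, the result follows from~\eqref{eq:core}.
\end{proof}

The next proposition is the heart of the proof.

\begin{proposition}\label{prop:erase}
Let $B$ be a tame possible value of the core. Every circuit $C$ of depth at most $d$ and size at most $n^A$ satisfies
\[
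\mathbf P\big[C(X\cup\Gamma)=1,\ C(X\cup B)=0\ \big|\ \mathrm{core}=B\big]\leq3\omega^{-6}.
\]
\end{proposition}

Let us first deduce Theorem~\ref{thm:lower}. By De Morgan's laws, the proposition also applies to the negation of $C$. Let $B^\circ$ be the core of the restriction of $\Gamma$ to $\{3,\ldots,n\}$. When the core of $\Gamma$ is tame, its construction is a complete run for this restriction, so it equals $B^\circ$. With Lemma~\ref{lem:tame}, we get
\[
\mathbf P\big[C(Y^*)\neq C(X\cup B^\circ)\big]\leq7\omega^{-6}.
\]
The pair $(X,B^\circ)$ has the same law under $\bbP$ and under $\bbP_=$. Hence $|\bbP_=[C=1]-\bbP[C=1]|\leq14\omega^{-6}$. The left-hand side equals $(1-1/K)\Adv(C)$. By~\eqref{eq:omega}, $\Adv(C)\leq28\omega^{-6}\leq n^{-1/M}$.

\subsection{Proof of Proposition~\ref{prop:erase}}

We condition on the core being $B$, and we set $T=\Gamma\setminus B$. The graph $X$ keeps its law and is independent of $T$. A set is \emph{admissible} if it contains no set heavy over $B$. By~\eqref{eq:core}, all the subsets of $T$ are admissible. For a function $f$ of a graph, we write $f[y]=f(X\cup B\cup y)$.

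Whenever a gate has a child of the same kind, we replace this child by its own children. We also delete repeated wires. Neither the size nor the depth increases. Afterwards, every path contains at most $h$ AND gates, and every gate has at most $n^A+n^2\leq2n^A$ children.

For an AND gate $g$, let $\phi_g$ be the index of its first false child, with $\phi_g=0$ if all its children are true. For an OR gate, let $\phi_g=g$. A \emph{pivot} for $g$ at $y$ is a set $F$ of pairs, minimal for inclusion, such that
\[
\phi_g[y\cup F]\neq\phi_g[y].
\]
A pivot is non-empty and disjoint from $X\cup B\cup y$. The collection of pivots depends on $X$, but not on $T$.

\medskip\noindent
\underline{\bf Step 1: there are few pivots.}

\begin{lemma}\label{lem:few}
With probability at least $1-1/n$ over $X$, every gate $g$ and every set $y$ with $|y|\leq L$ satisfy
\begin{equation}\label{eq:few}
1+\sum_{\substack{F\text{ pivot for $g$ at $y$}\\|F|\leq L}}q^{|F|}\leq\omega^2.
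\end{equation}
\end{lemma}

\begin{proof}
Fix $g$ and $y$, and let $f(X)$ be a binary digit of $\phi_g[y]$. If $g$ is an AND gate with children $g_1,g_2,\ldots$, then this digit is an OR of terms $g_1\wedge\cdots\wedge g_{a-1}\wedge\neg g_a$. So, for both kinds of gates, $f$ has a circuit of depth at most $d+1$ and size at most $s=5n^A$. Let $\tau=2^{-M-1}(c_0\log s)^{-d}$, and
\[
\Phi(X)=\sum_F(\tau q)^{|F|},
\]
where the sum runs over the minimal sets $F$ such that $f(X\cup F)\neq f(X)$.

We generate $X$ as follows. Keep each pair with probability $2q/(1-\tau)\leq1$, and set the other pairs to $0$. Apply a $\tau$-random restriction to the kept pairs, and let $X$ be the set of pairs set to $1$. Then $X$ has the right law. Given $X$, each pair outside $X$ is free independently, with probability at least $\tau q$. So $\Phi(X)$ is at most the conditional expectation of the number of sets $F$ in the sum that consist of free pairs.

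Such a set $F$ is determined by the leaf that it reaches in an optimal decision tree of the restricted function. Indeed, by minimality, it is the set of queries answered by $1$ on the way to this leaf. Their number is thus at most $2^{\DT}$, and it is zero when $\DT=0$. By Jensen's inequality and Theorem~\ref{thm:switch},
\[
\bbE\big[\Phi(X)^M\big]\leq\sum_{t\geq1}2^{Mt}\,2^{-(M+1)t}=1.
\]
Hence $\Phi(X)>\omega$ has probability at most $\omega^{-M}\leq n^{-L^2}$. There are at most $n^A$ gates, $O(A\log n)$ digits and $n^{2L}$ sets $y$. So, with probability at least $1-1/n$, we have $\Phi(X)\leq\omega$ for all of them. Every pivot appears in the sum $\Phi$ of some digit. Since $\tau^{-L}$ and the number of digits are negligible, \eqref{eq:few} follows.
\end{proof}

From now on, we fix a graph $X$ that satisfies~\eqref{eq:few}.

\medskip\noindent
\underline{\bf Step 2: pivots are rarely planted.}
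For disjoint sets $B$, $y$ and $F$, let $W(F|y)=(2\theta)^{|F|}K^{-\rk(F|B\cup y)}$.

\begin{lemma}\label{lem:key}
Let $g$ be a gate, let $y$ be disjoint from $B$, and let $1\leq j\leq L-|y|$. Then
\[
\sum_{\substack{F\text{ admissible pivot for $g$ at $y$}\\|F|=j}}W(F|y)\leq\omega^5\,n^{-\eta\delta(j)}.
\]
\end{lemma}

\begin{proof}
For each $F$ in the sum, choose a subset $F'\subset F$ that minimizes $\Delta':=\Delta(F'|B\cup y)$. Let $F''=F\setminus F'$ and $\Delta''=\Delta(F''|B\cup y\cup F')$. Then $\Delta'+\Delta''=\Delta(F|B\cup y)$ and $\Delta'\leq0\leq\Delta''$. By~\eqref{eq:gap}, $\Delta''-\Delta'\geq\delta(j)$, so that $m^{\Delta'}K^{-\Delta''}\leq n^{-\eta\delta(j)}$. We apply the first form of~\eqref{eq:twoways} to $F'$, and the second form to $F''$. This gives
\begin{equation}\label{eq:split}
W(F|y)\leq(4n^{1/M})^L\;n^{-\eta\delta(j)}\;n^{-\rk(F'|B\cup y)}\;q^{|F''|}.
\end{equation}

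By minimality of $F$, the set $F''$ is either empty or a pivot for $g$ at $y\cup F'$. So, for a given $F'$, the sum of $q^{|F''|}$ is at most $\omega^2$ by~\eqref{eq:few}.

It remains to count the sets $F'$. Call a $(B\cup y)$-cluster \emph{marked} if it contains an edge of $y$. Unmarked clusters are $B$-clusters, and the marked ones contain at most $2LM$ nodes in total. Let $H$ be the edge set of a component of $F'/(B\cup y)$. The choice of $F'$ and~\eqref{eq:gap} give $\Delta(H|B\cup y)<0$. If $H$ touched no marked cluster, we would have $\Delta(H|B)=\Delta(H|B\cup y)<0$, and $F$ would not be admissible. So every component touches a marked cluster. Hence, if $\rk(F'|B\cup y)=\ell$, then $F'$ touches at most $\ell$ unmarked clusters. This leaves at most $n^\ell(3LM)^{2L}$ possibilities for $F'$.

The sum of $n^{-\rk(F'|B\cup y)}$ over all possible $F'$ is therefore at most $(L+1)(3LM)^{2L}\leq\omega$. Since $(4n^{1/M})^L\leq\omega^2$, the lemma follows from~\eqref{eq:split}.
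\end{proof}

\medskip\noindent
\underline{\bf Step 3: planted chains of pivots are short.}
A \emph{chain} is a sequence $(g_1,F_1),\ldots,(g_J,F_J)$ in which $F_i$ is a pivot for the gate $g_i$ at $y_{i-1}=F_1\cup\cdots\cup F_{i-1}$. Its \emph{union} is $y_J$, its \emph{size} is $|y_J|$, and its \emph{cost} is $\sum_i\delta(|F_i|)$. It is \emph{planted} if $y_J\subset T$. Let $\mathcal E$ be the event that every planted chain of size at most $L$, which uses at most $h$ distinct gates, has cost at most $D$.

\begin{lemma}\label{lem:chain}
The event $\mathcal E$ has probability at least $1-1/n$.
\end{lemma}

\begin{proof}
A chain can be planted only if all its sets $F_i$ are admissible. Since the ranks telescope, Lemma~\ref{lem:conditional} shows that it is planted with probability at most $\prod_iW(F_i|y_{i-1})$. Fix a list of $h$ gates, and consider the non-empty chains of size at most $L$ that use only these gates. We sum over $(g_J,F_J)$, then over $(g_{J-1},F_{J-1})$, and so on, using Lemma~\ref{lem:key} each time. As $n^{-\eta\delta(j)/2}\leq\omega^{-6}$ for $j\leq L$, we obtain
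\[
\sum_{\text{chains}}\mathbf P[\text{the chain is planted}]\;n^{\eta\cdot\mathrm{cost}/2}\leq\sum_{J\geq1}\big(hL\,\omega^5\omega^{-6}\big)^J\leq1.
\]
There are at most $n^{Ah}$ lists. So $\mathcal E$ fails with probability at most $n^{Ah-\eta D/2}=1/n$.
\end{proof}

\medskip\noindent
\underline{\bf Step 4: a few planted edges suffice to turn a gate on.}
This step is deterministic. We repair false children one after the other, as in the canonical decision trees of switching lemmas and in Moser's algorithm~\cite{Mos09}. The \emph{level} of a gate is the largest number of AND gates on a path from this gate, included, to a literal. Literals have level $0$.

\begin{lemma}\label{lem:repair}
Assume that $\mathcal E$ holds, and let $0\leq i\leq h$. Let $g$ be a gate or a literal of level at most $i$, with $g[T]=1$. Let $y$ be the union of a planted chain, possibly empty, that uses at most $h-i$ distinct gates and has size at most $k_{i+1}+\cdots+k_h$. Then there is $P\subset T$ such that $|P|\leq k_i$ and $g[y\cup P]=1$.
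\end{lemma}

\begin{proof}
We argue by induction from the literals up, for all $i$ and all chains at once. If $g$ is a literal on the pair $e$, take $P=T\cap\{e\}$. Since $y\subset T$, the sets $y\cup P$ and $T$ agree on $e$. If $g$ is an OR gate, apply the induction hypothesis to a child that is true at $T$.

Let $g$ be an AND gate. Then $i\geq1$, and all the children of $g$ have level at most $i-1$ and are true at $T$. Set $J=\lfloor D/\delta(k_{i-1})\rfloor+1$, so that $k_i=Jk_{i-1}$. We extend the chain by pivots for $g$, each contained in $T$ and of size at most $k_{i-1}$.

Suppose that fewer than $J$ extensions have been made, and that the current union $y'$ satisfies $g[y']=0$. The current chain uses at most $h-i+1$ distinct gates and has size at most $k_i+\cdots+k_h$. So the induction hypothesis applies, with $i-1$, to the first child $g'$ of $g$ that is false at $y'$. It gives $P'\subset T$ with $|P'|\leq k_{i-1}$ and $g'[y'\cup P']=1$. In particular $\phi_g[y'\cup P']\neq\phi_g[y']$. Hence $P'$ contains a pivot $F$ for $g$ at $y'$, and we append $(g,F)$ to the chain.

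After $J$ extensions, we would have a planted chain of size at most $L$, with at most $h$ distinct gates, and of cost at least $J\delta(k_{i-1})>D$. This contradicts $\mathcal E$. So we reach $g[y']=1$ earlier, and we take $P=y'\setminus y$.
\end{proof}

\medskip\noindent
\underline{\bf Conclusion.}
Suppose that $\mathcal E$ holds, that $C[T]=1$ and that $C[\emptyset]=0$. Apply Lemma~\ref{lem:repair} to the output gate, with $i=h$ and the empty chain. We get $P\subset T$ with $|P|\leq L$ and $C[P]=1$. So $T$ contains a pivot of size at most $L$ for the output gate at $\emptyset$. By Lemmas~\ref{lem:conditional} and~\ref{lem:key}, this has probability at most
\[
L\,\omega^5n^{-\eta\delta(L)}=L\,\omega^{-7}\leq\omega^{-6}.
\]
Adding the failure probabilities of Lemmas~\ref{lem:few} and~\ref{lem:chain} gives $\omega^{-6}+2/n\leq3\omega^{-6}$. This proves Proposition~\ref{prop:erase}, and with it Theorem~\ref{thm:lower}.

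\begin{thebibliography}{BCC{\etalchar{+}}10}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[AYZ95]{AYZ95} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM} 42, 1995.

\bibitem[BIP98]{BIP98} P.~Beame, R.~Impagliazzo and T.~Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Comput. Complexity} 7, 1998.

\bibitem[BCC+10]{BCCFV10} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.

\bibitem[CGV25a]{CGV1} A.~Carpentier, C.~Giraud and N.~Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822, 2025.

\bibitem[CGV25b]{CGV2} A.~Carpentier, C.~Giraud and N.~Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv preprint, November 2025.

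\bibitem[CF16]{CF16} Y.~Chen and J.~Flum. Some lower bounds in parameterized $\mathrm{AC}^0$. arXiv:1606.08014, 2016.

\bibitem[CMSW25]{CMSW25} B.~Chin, E.~Mossel, Y.~Sohn and A.~S.~Wein. Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}, 2025.

\bibitem[DKMZ11]{DKMZ11} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84, 2011.

\bibitem[GMZ23]{GMZ23} D.~Gamarnik, E.~Mossel and I.~Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204, 2023.

\bibitem[HSS11]{HSS11} B.~Haeupler, B.~Saha and A.~Srinivasan. New constructive aspects of the Lov\'asz local lemma. \emph{J. ACM} 58, 2011.

\bibitem[HMS23]{HMS23} P.~Harsha, T.~Molli and A.~Shankar. Criticality of $\mathrm{AC}^0$-formulae. \emph{CCC}, 2023. arXiv:2212.08397.

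\bibitem[H\aa s14]{Has14} J.~H\aa stad. On the correlation of parity and small-depth circuits. \emph{SIAM J. Comput.} 43, 2014.

\bibitem[HLL83]{HLL83} P.~Holland, K.~Laskey and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks} 5, 1983.

\bibitem[LRR17]{LRR17} Y.~Li, A.~Razborov and B.~Rossman. On the $\mathrm{AC}^0$ complexity of subgraph isomorphism. \emph{SIAM J. Comput.} 46, 2017.

\bibitem[Mos09]{Mos09} R.~Moser. A constructive proof of the Lov\'asz local lemma. \emph{STOC}, 2009.

\bibitem[Ros08]{Ros08} B.~Rossman. On the constant-depth complexity of $k$-clique. \emph{STOC}, 2008.

\bibitem[Ros19]{Ros19} B.~Rossman. Criticality of regular formulas. \emph{CCC}, 2019.

\bibitem[Rot55]{Roth55} K.~F.~Roth. Rational approximations to algebraic numbers. \emph{Mathematika} 2, 1955.

\bibitem[RV86]{RV86} A.~Ruci\'nski and A.~Vince. Strongly balanced graphs and random graphs. \emph{J. Graph Theory} 10, 1986.

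\bibitem[SS88]{SS88} S.~Shelah and J.~Spencer. Zero-one laws for sparse random graphs. \emph{J. Amer. Math. Soc.} 1, 1988.

\end{thebibliography}

\end{document}
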